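# A PIGEONHOLE PROOF OF THE SUPERLINEAR CONVERGENCE OF HOWARD'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Howard's algorithm for the equation $\min_{a\in\mathcal A}(B^ax-c^a)=0$ in $\mathbb R^N$, where $\mathcal A$ is compact, the data are continuous in $a$, and the matrix of every policy is monotone. Bokanowski, Maroso, and Zidani proved that the algorithm then converges globally and superlinearly. We give a short, self-contained proof of their theorem. Each iterate is compared with the later iterates rather than with the solution, and the rate follows from one inequality and the pigeonhole principle. Neither semismoothness nor any continuity property of the minimizers is needed. Under the same assumptions, the argument also gives finite termination when there are finitely many matrices, and an explicit error bound that decays faster than any geometric sequence.

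**Key words.** Howard's algorithm (policy iteration), superlinear convergence, monotone matrices, pigeonhole principle

**AMS subject classifications.** 49M15, 65K10, 90C40

## 1. Introduction

The purpose of this note is to simplify the convergence analysis of Howard's algorithm for the problem

$$\text{find } x\in\mathbb R^N,\qquad F(x):=\min_{\alpha\in\mathcal A^N}\big(B(\alpha)x-c(\alpha)\big)=0. \tag{1.1}$$

Here $\mathcal A$ is compact, $B$ and $c$ are continuous, each matrix $B(\alpha)$ has a nonnegative inverse, and the minimum is taken row by row. Such systems arise from Markov decision problems and from monotone schemes for Hamilton–Jacobi–Bellman equations. The algorithm, due to Bellman [2] and Howard [6], alternates between solving $B(\alpha^k)x^k=c(\alpha^k)$ and choosing a policy $\alpha^{k+1}$ that attains the minimum at $x^k$.

Puterman and Brumelle [11] analyzed this procedure as a Newton method, and Santos and Rust [14] obtained rates for a class of discretized dynamic programs. For (1.1), Bokanowski, Maroso, and Zidani [3, Theorem 3.4] proved that the solution $x^*$ exists, is unique, and is approached superlinearly from every initial policy. This is the theorem we reprove.

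The proof in [3] first identifies the limit of the iterates by extracting a convergent subsequence of policies. It then shows that the set of minimizers is upper semicontinuous in $x$ [3, Lemma 3.2 and Appendix A]. This allows one to select, for each $k$, a policy that is optimal at $x^*$ and close to $\alpha^{k+1}$, and to estimate the error by comparing the two matrices. The other route we know establishes that $F$ is semismooth or slantly differentiable ([8], [3, Theorem 3.8]) and then applies a convergence theorem for nonsmooth Newton methods [12, 5]. See also the survey [9, section 5.3], and [15] for a version in function spaces. Both routes require a study of $F$ near $x^*$.

In sections 2 and 3 we prove the theorem without such a study. Writing $B_k=B(\alpha^k)$, we obtain directly from the definition of the algorithm that

$$0\le x^j-x^k\le B_j^{-1}(B_k-B_j)(x^k-x^{k-1})\qquad\text{for all } j\ge k\ge1. \tag{1.2}$$

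In a bounded sequence of matrices, every term of large index is close to infinitely many later terms. Letting $j\to\infty$ along those terms gives the superlinear rate.

Several ingredients are classical. The arguments for monotonicity and uniqueness are those of [3, Theorem 2.1], and the limit is identified as is usual for monotone Newton iterations [10, section 13.3]. With an optimal policy in place of $\alpha^j$, inequality (1.2) is a variant of [3, (3.4)], a type of estimate that goes back to [11]. For $N=1$ and $j=k+1$, it is Radzik's inequality for the Newton–Dinkelbach method ([13]; see [4, Lemma 3.1]). The fact that the terms of a bounded sequence cannot all stay apart also underlies the convergence proof of Kelley's cutting-plane method [7]. What we have not found elsewhere is the use of (1.2) for all later indices $j$, together with the pigeonhole principle, to obtain the rate.

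In section 4, which is not needed for the main theorem, we count the pigeonholes. This recovers the finite termination result of [3] and gives an explicit error bound.

## 2. Notations and preliminaries

Inequalities between vectors or matrices are componentwise. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^N$ and for the induced matrix norm. In particular, $0\le u\le v$ implies $\|u\|\le\|v\|$.

The setting is that of [3]. The set $\mathcal A$ is a nonempty compact metric space. Each *policy* $\alpha\in\mathcal A^N$ determines an $N\times N$ matrix $B(\alpha)$ and a vector $c(\alpha)\in\mathbb R^N$, whose $i$th rows depend on $\alpha_i$ only. There are two assumptions.

**(H1)** Each $B(\alpha)$ is *monotone*: it is invertible and $B(\alpha)^{-1}\ge0$.

**(H2)** The maps $B$ and $c$ are continuous (this is automatic for finite $\mathcal A$).

Since the rows can be minimized separately, at every $x$ there is a *minimizer*, that is, a policy $\alpha$ with $B(\alpha)x-c(\alpha)=F(x)$. By compactness and continuity, the constants

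$$K:=\max_\alpha\|B(\alpha)^{-1}\|,\qquad L:=\max_\alpha\|B(\alpha)\|,\qquad M:=\max_\alpha\|c(\alpha)\|$$

are finite. Each component of $F$ is a minimum of $L$-Lipschitz functions, so $F$ is continuous.

**HOWARD'S ALGORITHM.** Choose any $\alpha^0\in\mathcal A^N$. For $k=0,1,\dots$:

(i) let $x^k$ solve $B(\alpha^k)x^k=c(\alpha^k)$;

(ii) let $\alpha^{k+1}$ be any minimizer at $x^k$.

We set $B_k:=B(\alpha^k)$ and, for $k\ge1$, $d^k:=x^k-x^{k-1}$. We omit the usual stopping test $d^k=0$. This changes nothing: by (3.1) below, if $d^k=0$ then $x^{k-1}$ is a solution and all later iterates equal it.

## 3. Superlinear convergence

The following statement is [3, Theorem 3.4], together with the monotonicity of the iterates.

**THEOREM 3.1.** *Under* (H1)–(H2), *problem* (1.1) *has exactly one solution $x^*$. For every initial policy and every choice of minimizers, the sequence $(x^k)$ is nondecreasing and converges to $x^*$ superlinearly: for each $\varepsilon>0$,*

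$$\|x^k-x^*\|\le\varepsilon\,\|x^{k-1}-x^*\|\qquad\text{for all sufficiently large } k.$$

*Proof.* Since $c(\alpha^j)=B_jx^j$ for every $j$, and $\alpha^k$ is a minimizer at $x^{k-1}$,

$$B_j(x^j-x^{k-1})\ \le\ -F(x^{k-1})\ =\ B_kd^k\qquad(j\ge0,\ k\ge1). \tag{3.1}$$

*Convergence.* Taking $j=k-1$ gives $B_kd^k\ge0$, so $d^k\ge0$ by (H1). As $\|x^k\|\le KM$, the iterates increase to a limit $x^*$. Moreover $F(x^*)=-\lim_k B_kd^k=0$, because $\|B_k\|\le L$ and $d^k\to0$.

*Uniqueness.* Suppose $F(x)=F(y)=0$, and let $\alpha$ be a minimizer at $y$. Then $B(\alpha)x\ge c(\alpha)=B(\alpha)y$, so $x\ge y$. By symmetry, $x=y$.

*Rate.* Let $j\ge k\ge1$. Subtract $B_jd^k$ from both ends of (3.1) and multiply by $B_j^{-1}\ge0$. This gives $0\le x^j-x^k\le B_j^{-1}(B_k-B_j)d^k$, and hence

$$\|x^j-x^k\|\le K\,\|B_k-B_j\|\,\|d^k\|. \tag{3.2}$$

Partition the bounded set of matrices $B(\alpha)$ into finitely many cells of diameter at most $\varepsilon/K$. From some index on, the sequence $(B_k)$ visits only cells that it visits infinitely often. Fix any $k$ beyond this index, and let $j\to\infty$ in (3.2) with $B_j$ in the cell of $B_k$. We obtain

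$$\|x^*-x^k\|\le\varepsilon\|d^k\|\le\varepsilon\|x^*-x^{k-1}\|,$$

where the last inequality holds because $0\le d^k\le x^*-x^{k-1}$. □

*Remark* 3.2. The topology of $\mathcal A$ plays no part in this proof. Besides (H1), we used only the existence of minimizers and the boundedness of $B$, $B^{-1}$, and $c$. The proof therefore applies unchanged when the control set depends on the row, as in [3, Remark 3.6]. It also applies under the hypotheses of Azimzadeh and Forsyth [1, Proposition 2.2], where convergence is stated without a rate.

## 4. Some applications

### 4.1. Finitely many matrices

When the cells can be taken to be single points, (3.2) gives finite termination. The following statement contains [3, Theorem 2.1(ii)].

**PROPOSITION 4.1.** *Assume* (H1)–(H2), *and suppose that $B$ takes at most $m$ values. Then $x^k=x^*$ for some $k\le m$. For finite $\mathcal A$, one may take $m=(\operatorname{Card}\mathcal A)^N$.*

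*Proof.* There are indices $1\le k<j\le m+1$ with $B_k=B_j$. By (3.2), $x^j=x^k$. Since $x^k\le x^{k+1}\le x^j$, we have $d^{k+1}=0$, and (3.1) gives $F(x^k)=0$. □

### 4.2. An explicit error bound

In general, counting the cells gives a bound on the relative error that depends neither on $c$, nor on the initial policy, nor on a modulus of continuity of the data.

**PROPOSITION 4.2.** *Assume* (H1)–(H2), *and set $C:=4NKL$. Then*

$$\|x^{k+1}-x^*\|\le\frac{C^{k+1}}{(k!)^{1/N^2}}\,\|x^0-x^*\|\qquad\text{for all } k\ge0. \tag{4.1}$$

*Proof.* Put $n=N^2$. For $\ell\ge1$, let $\rho_\ell:=K\inf_{j>\ell}\|B_\ell-B_j\|$, so that $\rho_\ell\le2KL\le C$. Since $0\le d^{\ell+1}\le x^j-x^\ell$ for every $j>\ell$, inequality (3.2) yields

$$\|d^{\ell+1}\|\le\rho_\ell\|d^\ell\|. \tag{4.2}$$

All matrix entries lie in $[-L,L]$. Cutting this interval into $q$ equal parts divides the matrices into at most $q^n$ cells of diameter at most $2NL/q$. Unless $\ell$ is the time of the last visit to a cell, we have $\rho_\ell\le C/(2q)$. Thus at most $q^n$ indices $\ell$ satisfy $\rho_\ell>C/(2q)$.

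For $2\le i\le k$, let $q\ge1$ be the largest integer with $q^n<i$. Then $i\le(q+1)^n\le(2q)^n$, so the $i$th largest of $\rho_1,\dots,\rho_k$ is at most $C/(2q)\le Ci^{-1/n}$. The bound $Ci^{-1/n}$ also holds for $i=1$. Hence, by (4.2),

$$\|d^{k+1}\|\le\rho_1\cdots\rho_k\,\|d^1\|\le C^k(k!)^{-1/n}\|x^*-x^0\|.$$

Finally, apply (3.2) with $k+1$ in place of $k$ and let $j\to\infty$. This gives $\|x^*-x^{k+1}\|\le2KL\|d^{k+1}\|\le C\|d^{k+1}\|$, and (4.1) follows. □

*Remark* 4.3. For fixed $N$, $K$, and $L$, the bound (4.1) shows that $O\big(\log(1/\delta)/\log\log(1/\delta)\big)$ iterations bring the error down to $\delta$ times its initial value, as $\delta\to0$. The constants deteriorate quickly with $N$, and we do not claim that the exponent $1/N^2$ is optimal.
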